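# On the Exact Limits of Flow Allocation with Rate Adaptation for Green Networking

Claude

*Autonomous unpublished manuscript*

Index Terms: Green networking, flow allocation, rate adaptation, approximation threshold, competitive analysis.

## Abstract

We determine how well power can be minimized in a network whose links have arbitrary step power functions and whose sessions may split their traffic over at most $k$ given candidate paths. An algorithm is allowed link rates $1+\epsilon$ times those of the optimum. Let $\alpha=k+(k-1)/\epsilon$. For fixed traffic, we give a polynomial-time $\alpha$-approximation algorithm and show that every smaller constant is NP-hard to achieve under the Unique Games Conjecture. For traffic that changes arbitrarily over time, with additive costs for rate transitions, we show unconditionally that the optimal competitive ratio is exactly $2\alpha$ for deterministic algorithms and exactly $\frac{e}{e-1}\alpha$ for randomized algorithms against an oblivious adversary. The matching lower bounds use links with different power tables. When moving traffic between paths also has a price, a distributed rule with any speedup above $1+\epsilon$ adds only $2(1+1/\epsilon)\ln(k+1)$ to these competitive ratios. None of the guarantees depends on the network size, the number of sessions or the heights of the power steps.

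## I. Introduction

A link running at a lower rate draws less power [22]. A network can therefore save energy by steering traffic so that many links stay below a rate threshold. Tang, Mumey, Xing and Johnson [25] posed this task in a form suited to existing protocols: the routing protocol supplies a few candidate paths per session, and only the traffic split is optimized. They obtained a 2-approximation for one session with link-disjoint paths. They extended it to overlapping paths, with a small loss of demand, in time exponential in the size of a bundle of overlapping paths. For many sessions, and for sessions that arrive and leave, they proposed heuristics and evaluated them by simulation.

These last two cases are the ones an operator faces. Step functions are neither convex nor concave, sessions interact through shared links, and each change of rate or route has a cost. We ask whether having few candidate paths is, on its own, enough for a guarantee independent of the network.

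With exact capacities it is not, even with two paths per session (Theorem 2). We therefore allow a *speedup* of $1+\epsilon$. Equivalently, the algorithm obeys the true capacities and is compared with the best solution whose link utilizations are at most $1/(1+\epsilon)$. With at most $k\ge2$ paths per session, the answer is governed by

$$\alpha=k+\frac{k-1}{\epsilon}. \tag{1}$$

For example, with two paths and a benchmark limited to 50% utilization, $\alpha=3$. Our results are the following.

1) For fixed traffic, we give a polynomial-time $\alpha$-approximation (Theorem 4). Under the Unique Games Conjecture (UGC), the constant is optimal for every $k\geq 2$ and rational $\epsilon>0$ (Theorem 1).

2) For time-varying traffic with additive transition costs, we give polynomial-time online algorithms with ratios $2\alpha$ (deterministic) and $\frac e{e-1}\alpha$ (randomized) (Theorem 5). Both are optimal, even among algorithms with unlimited computing power (Theorem 3).

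3) Without speedup, and with at most $K$ simultaneous sessions, the same algorithms work with $\alpha_K=1+(k-1)K$ in place of $\alpha$. The two online ratios are again optimal.

4) When rerouting is also charged and capacities are positive, we give a rule in which each link communicates only with the sessions that may use it. With any speedup above $1+\epsilon$, its ratios are within a factor $1+O((\log k)/k)$ of those in 2) (Theorem 6). We prove that it settles in every time slot, but do not prove a polynomial time bound.

Section II reviews earlier work. Section III defines the problems and proves the lower bounds. Section IV presents the algorithms, and Section V concludes. All results are worst-case theorems, and we report no simulations.

## II. Related Work

Nedevschi *et al.* [22] evaluated sleeping and rate adaptation, and Vasić and Kostić [26] proposed a distributed traffic engineering heuristic for saving power. Guarantees for multi-session routing are known for polynomial power curves, possibly with a start-up cost [3], [4], [10], [18]. For step functions, Wang *et al.* [27] obtained a guarantee that needs a bound on the ratio between consecutive steps. These works choose routes freely. Zuzic *et al.* [28] showed that a few candidate paths suffice when the objective is congestion.

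The closest offline results concern weighted capacitated vertex cover, which corresponds to paths of one link with a cost proportional to the number of capacity units bought. Grandoni *et al.* [11] gave a bicriteria algorithm. Kao *et al.* [13] obtained ratio $O(k)$ with an integer augmentation factor of at least two. They also note that LP rounding gives $O(k/\epsilon)$ for that problem when the demand constraints are relaxed.

There are two close online results. Albers and Quedenfeld [1] considered one workload spread over $d$ server types with linear costs. They proved the optimal deterministic ratio $2d$ and a randomized upper bound $\frac e{e-1}d$. The case $K=1$ of our Theorem 5 recovers both upper bounds. Bhattacharya *et al.* [7] maintain a fractional solution of a changing packing-covering program with competitive movement. For rerouting alone, their ratio is $O(\epsilon^{-1}\log(k/\epsilon))$ for $\epsilon\le1$. That problem has no discrete rates and no running power cost.

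We use several known ideas. Our credit scheme is a local-ratio argument [6], a method applied online in [17]. The use of Helly's theorem for infeasible linear systems is standard [2]. The single-link rule builds on ski rental [14], multi-state power-down [12], [20] and lazy provisioning [19]. The shifted logarithm in the distributed rule comes from [7], [8]. The hardness proof combines subcube tests [5], [24] with layering, an idea used for covering problems in [9].

To our knowledge, this work differs from the above in three ways. 1) It gives the first guarantee for the multi-session problem of [25] that is independent of both the network and the power tables. 2) It identifies the exact trade-off between speedup and power, offline and online. 3) It controls energy, rate transitions and rerouting together, with a leading constant that is optimal as $k$ grows.

## III. Problem Formulation

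Each link $l\in L$ has states $1,\dots,J_l$, with capacities $0\le c_{l,1}<\dots<c_{l,J_l}$ and powers $0\le w_{l,1}\le\dots\le w_{l,J_l}$. Session $i$ has demand $d_i>0$ and a nonempty set $P_i$ of at most $k$ paths. An *allocation* gives each session a probability vector $x_i$ on $P_i$. The load of link $l$ is

$$f_l=\sum_i d_i\sum_{p\in P_i:\,l\in p}x_{i,p}.$$

Write $\beta=1+\epsilon$. A state vector $j=(j_l)$ is *$\beta$-feasible* if some allocation has $f_l\le\beta c_{l,j_l}$ for all $l$. An algorithm with speedup $\beta$ uses $\beta$-feasible vectors, whereas $OPT$ always refers to 1-feasible vectors. We assume that the vector of top states is always 1-feasible. For a vector $z$ on the links and a set $S$ of links, $z(S)=\sum_{l\in S}z_l$.

**Definition 1 (MF-RAP [25]):** Given the sessions, choose a feasible state vector and allocation minimizing $\sum_l w_{l,j_l}$.

The single-session problem SF-RAP of [25] is the case of one session, after existing loads and power are deducted from the tables.

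**Definition 2 (DF-RAP):** In the *dynamic* problem, an arbitrary set of sessions is revealed in each slot $t=1,\dots,T$. A feasible state vector and allocation must be chosen before the next slot is seen. Links start in state 1. Each link has levels $0=u_{l,1}\le\dots\le u_{l,J_l}$, and moving from state $j$ to $j'$ costs $(u_{l,j'}-u_{l,j})^+$. The objective is the power summed over all slots plus the transition costs.

Transition costs are thus additive over consecutive states. Costs for moving down can be folded into those for moving up, at the price of an additive constant.

**Definition 3 (DF-RAP with rerouting):** Each session lasts for an interval of slots, with fixed demand and paths and an unknown departure time. It has a price $\rho_i>0$. In slot $t$ it pays an additional $\rho_id_i\sum_p(x^t_{i,p}-x^{t-1}_{i,p})^+$, where $x_i=0$ before its arrival.

An online algorithm is *$c$-competitive* if its expected cost on every fixed input sequence is at most $c\cdot OPT$ plus a constant depending on the network. Our upper bounds need no additive constant.

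### A. Computational Complexity

In the reductions we describe paths as arbitrary sets of links. To realize them in a graph, make these links vertex-disjoint, give each session its own end nodes, and complete each path with private connector links that carry its traffic at no cost. The other links have two states: *low*, with zero power, and *high*, with capacity exceeding the total demand.

A unique game is a distribution over the edges $e=(u,v)$ of a bipartite graph, with a bijection $\pi_e$ of $[R]$ for each edge. A labeling $\ell$ satisfies $e$ if $\ell(v)=\pi_e(\ell(u))$, and the value is the largest probability of satisfying a random edge. The UGC [15] states that for every $\eta>0$ there is an $R$ for which it is NP-hard to distinguish value at least $1-\eta$ from value at most $\eta$. A proof was recently announced [23]. We keep the statement as an explicit hypothesis.

We need the "It Ain't Over Till It's Over" theorem. Let $\mu_\tau$ be the product measure on $\{0,1\}^R$ with bias $\tau$. The influence of coordinate $i$ on $g$ is $\mathbb E[\mathrm{Var}_i\,g]$ under $\mu_\tau$.

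**Fact 1 ([21, Theorem 4.9]):** For all $\tau,\nu,m_0,\xi\in(0,1)$ there are $\delta_0,\kappa>0$ such that the following holds for every $R$. Let $g:\{0,1\}^R\to[0,1]$ have mean at least $m_0$ and all influences at most $\kappa$. Draw $y\sim\mu_\tau$, and let $S$ contain each coordinate independently with probability $\nu$. Then, with probability at least $1-\xi$, the mean of $g$ over resamplings of $y$ on $S$ is at least $\delta_0$.

The cited statement fixes the mean. Scaling $g$ down gives this form.

**Theorem 1:** Assume the UGC. For every fixed $k\ge2$, rational $\epsilon>0$ and $\delta>0$, it is NP-hard to approximate the MF-RAP within $\alpha-\delta$ with speedup $1+\epsilon$, even if links have at most two states.

*Proof:* Choose a rational $\tau\in(1/\alpha,1/k)$ close to $1/\alpha$, and put $h=(1-k\tau)/(1-\tau)$. The condition $\tau>1/\alpha$ is equivalent to $\beta h<1$. Choose $\gamma>0$ with $\beta(h+\gamma)\le1-2\gamma$, and a large integer $\Lambda$. Then fix the following constants, in order:

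- $b=\gamma/(2k\Lambda^4)$ and $\nu=\gamma/(3k\Lambda)$;
- $\delta_0$ and $\kappa$ from Fact 1, with $m_0=b/\Lambda$ and $\xi=b/4$;
- an integer $N$ with $(1-\delta_0)^N\le b/4$, and $\nu'=\nu/N$;
- $\eta<\min\{\nu',\,b\kappa^2\nu'/8\}$.

*Construction.* Given a unique game, consider the following experiment.

1. Draw an edge $e=(u,v)$ and $x\sim\mu_\tau$.
2. Draw strings $y^1,\dots,y^{k-1}$, independently for each coordinate $i$. If $x_{\pi_e(i)}=1$, all the bits $y^p_i$ are 0. Otherwise they are all 0 with probability $h$, and with the remaining probability exactly one of them, chosen uniformly, is 1.
3. For each $p$, draw a set $S_p$ containing each coordinate with probability $\nu$, and make $N$ independent *$p$-queries*. A query draws an edge $e'=(u,v')$ conditioned on $u$. It resamples $y^p$ on $S_p$ and then resamples each coordinate with probability $\nu'$, obtaining $z$. Its result is $(v',x')$, where $x'_{\pi_{e'}(i)}=z_i$.

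Since $(1-\tau)(1-h)/(k-1)=\tau$, each $y^p$ has law $\mu_\tau$ and is independent of $e$.

Create a link $(r,v,x)$ for each layer $r\in[\Lambda]$, right vertex $v$ and string $x$. Let $m$ be the number of these links and $D_r=(m/\gamma)^r$. The link has low capacity $(h+\gamma)D_r$ and high power $\Pr[v,x]/\Lambda$. These powers sum to 1.

For each outcome $\omega$ consistent with $(v,x)$, the link *owns* a session of demand $D_r\Pr[\omega\mid v,x]$. One path of this session is the owner link alone. For $p=1,\dots,k-1$, its $p$-th *side path* consists of all links $(r',v',x')$ with $r'<r$ and $(v',x')$ a $p$-query of $\omega$. The instance has polynomial size.

*Completeness.* Let $\ell$ have value at least $1-\eta$. Call an outcome *faulty* if one of its edges is unsatisfied or if coordinate $\ell(u)$ is resampled in some query. This has probability at most $k(N\eta+\nu+N\nu')\le\gamma/\Lambda$.

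Make $(r,v,x)$ high if $x_{\ell(v)}=1$ or $\Pr[\text{faulty}\mid v,x]>\gamma$. By Markov's inequality the power is at most $\tau+1/\Lambda$.

Consider a low link. With conditional probability $1-h$, some $y^p$ has a 1 in coordinate $\pi_e^{-1}(\ell(v))$. If the outcome is also not faulty, all links on side path $p$ are high, and we send the session there. The other sessions use their owner and total at most $(h+\gamma)D_r$. Sessions with a high owner use that owner. Hence $OPT\le\tau+1/\Lambda$.

*Soundness.* Suppose a $\beta$-feasible vector has power at most $1-3/\Lambda$. A low link $(r,v,x)$ carries at most $(1-2\gamma)D_r$. All low links in lower layers together carry at most $mD_{r-1}=\gamma D_r$. So at least a $\gamma$ fraction of the demand owned by $(r,v,x)$ has an entirely high side path. By symmetry,

$$\Pr[\text{side path 1 is entirely high}\mid v,x]\ge\gamma/k. \tag{2}$$

Call layer $r$ *dense* for $v$ if the strings $x$ with $(r,v,x)$ low have measure at least $1/\Lambda$. Vertices with at most one dense layer account for at most $2/\Lambda$ of the saved power. So the vertices with two dense layers have probability at least $1/\Lambda$. Hence there are layers $r'<r$ and a vertex set $X$ of probability at least $\Lambda^{-3}$ for which both layers are dense.

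Let $\mathcal E$ be the event that all 1-queries are high in layer $r'$. By (2), $\Pr[v\in X,\ \mathcal E]\ge\gamma/(k\Lambda^4)=2b$. Call $u$ *rich* if $\Pr[v\in X\mid u]\ge b$. Then $\Pr[u\text{ rich},\ \mathcal E]\ge b$.

Let $F_v(x)$ be the probability that $(r',v,\tilde x)$ is low, where $\tilde x$ resamples each coordinate of $x$ with probability $\nu'$. Let $g_u(z)$ be the mean of $F_{v'}(x')$ over edges $e'=(u,v')$ at $u$, where $x'_{\pi_{e'}(i)}=z_i$. For rich $u$, the mean of $g_u$ is at least $b/\Lambda$.

Given $u$, $y^1$ and $S_1$, the event $\mathcal E$ has probability $(1-G)^N$, where $G$ is the mean of $g_u$ over resamplings of $y^1$ on $S_1$. If $u$ is rich and all influences of $g_u$ are at most $\kappa$, Fact 1 gives $\Pr[\mathcal E\mid u]\le b/2$. Therefore, with probability at least $b/2$ over $u$, some coordinate $i$ has influence above $\kappa$ on $g_u$. Label $u$ by $i$.

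Influences are convex and at most 1. So for at least a $\kappa/2$ fraction of the edges $e'=(u,v')$, coordinate $\pi_{e'}(i)$ has influence at least $\kappa/2$ on $F_{v'}$. The influences of $F_{v'}$ sum to at most $\max_s s(1-\nu')^{2s}\le1/\nu'$, so there are at most $2/(\kappa\nu')$ such coordinates. Label $v'$ by a random one of them. The expected value of this labeling is at least $b\kappa^2\nu'/8>\eta$.

Thus, if the game has value at most $\eta$, every $\beta$-feasible vector has power above $1-3/\Lambda$. The gap $(1-3/\Lambda)/(\tau+1/\Lambda)$ can be made larger than $\alpha-\delta$. ∎

A bound of the same order holds without the UGC and with identical hardware.

**Theorem 2:** Fix $k\ge2$ and $0<\epsilon<1$, and let $q=(k-1)\lceil1/\epsilon\rceil\ge\alpha-k$. Suppose all links share one two-state table and the paths of each session are link-disjoint. For every $\delta>0$, approximating the MF-RAP with speedup $1+\epsilon$ is NP-hard within $q-1-\delta$ if $q\ge3$, and within $q-\delta$ under the UGC. In particular, without speedup no constant ratio is possible for $k=2$ unless P = NP.

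*Proof:* Vertex cover in $q$-uniform hypergraphs has these hardness factors [9], [16]. Let $n=\lceil1/\epsilon\rceil\ge2$, so that $\beta(n-1)<n$. Every link has low capacity $n-1$ and high power 1.

Create a link for each vertex in the vertex set $V$. Split each hyperedge into $n$ blocks of $k-1$ vertices, and take $Z$ copies of it. Each copy has a private chain of $|V|+1$ links and one unit-demand session per block. This session may use the chain or any one vertex link of its block. Connector links carry at most one unit, so they can stay low.

A vertex cover gives a 1-feasible vector of the same cost, since one session of each copy can leave the chain. Conversely, a $\beta$-feasible vector of power at most $|V|$ leaves a low link on every chain. If all vertices of a hyperedge were low, its copies could send at most $\beta(n-1)(Z+q)$. For a large constant $Z$ this is less than their demand $nZ$. So the high vertex links form a cover. ∎

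### B. Lower Bounds for Online Algorithms

**Theorem 3:** Let $k\ge2$ and $\epsilon\ge0$. Let $n\ge a\ge1$ be integers with $\beta(n-a)<n$, and put $\chi=1+(k-1)n/a$. With speedup $\beta$, no deterministic algorithm for the DF-RAP has a ratio below $2\chi$ on all networks, and no randomized algorithm has a ratio below $\frac e{e-1}\chi$. This holds for two nodes joined by parallel two-state links, with at most $n$ sessions per slot.

For $\epsilon>0$, letting $n/a$ increase to $1+1/\epsilon$ gives the bounds $2\alpha$ and $\frac e{e-1}\alpha$. For $\epsilon=0$, taking $a=1$ and $n=K$ gives $2\alpha_K$ and $\frac e{e-1}\alpha_K$.

*Proof:* We repeatedly force the algorithm to use almost every link, while a hidden fraction $\tau=1/\chi$ of the links would suffice.

*Tests.* Let $\Omega$ be the disjoint union of an $a$-element set $A_*$ and $\mathbb Z_{n(k-1)}$, so that $a/|\Omega|=\tau$. A *type* is an $a$-subset of $\Omega$, and $Y$ is the number of types. Put $A_s=\{s,\dots,s+a-1\}$ for $s\in\mathbb Z_{n(k-1)}$.

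Choose $\gamma>0$ with $\beta(n-a+\gamma)<n-\gamma$, and let $D_r=(kn^2/\gamma)^r$. There are $m$ links, divided equally among a large number $\Lambda$ of layers. A link in layer $r$ has low capacity $(n-a+\gamma)D_r$, high power $1/H$ and transition cost 1. We fix $m$ and $H$ below. The adversary assigns each link a type, which changes over time.

A *test* consists of a head link of type $A_*$ in some layer $r$ and, for every $s$, a side link of type $A_s$ in a lower layer. It is presented for one slot as $n$ sessions of demand $D_r$. Session $i$ may use the head or any side link with $s\equiv i\pmod n$. Tests have two properties.

- (T1) Some link of the test must be high. Otherwise, with speedup $\beta$, the head carries less than $(n-\gamma)D_r$ and the side links together carry at most $\gamma D_r$.
- (T2) For every $\omega\in\Omega$, raising the links of the test whose types contain $\omega$ is 1-feasible. If $\omega\in A_*$, the head is high. Otherwise $a$ different sessions have a high side link, and the other $n-a$ fit on the head.

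*Steps, rounds and epochs.* Let $B=(\Lambda Y^2)^2$ and $Q=\lceil Y\ln\Lambda\rceil$. An *epoch* consists of $\Lambda$ *rounds*, each made of $Q$ *steps* and preceded by a gap of idle slots. It starts with $B^{Q\Lambda}$ groups, each containing one link per layer, with arbitrary types. This fixes $m$.

In a step, the types in each group are mapped by a permutation of $\Omega$ chosen for that group. The groups are then merged $B$ at a time in a fixed pattern, and distinct tests lying within merged groups are presented. Choose the integer $H\ge\Lambda$ so large that keeping a link high during any round costs at most $1/\Lambda$.

Let $X_\omega$ be the set of links whose type contains $\omega$ at the end of the epoch. Each link belongs to $X_\omega$ for a $\tau$ fraction of the symbols $\omega$. All links of a group undergo the same later permutations. By (T2), therefore, every test in the epoch can be served by raising just its links in $X_\omega$.

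*Shrinking.* Fix a set $Z$ of links before a step. Let $Z'$ be a largest subset of $Z$ containing no test within a merged group. We claim that, for independent uniform permutations,

$$\mathbb E\,\frac{|Z'|}m-\frac2\Lambda\le\Big(1-\frac1Y\Big)\Big(\frac{|Z|}m-\frac2\Lambda\Big). \tag{3}$$

In one merged group, let $z_r$ be the fraction of layer $r$ lying in $Z$, and $z_{r,A}$ the fraction lying in $Z$ and having type $A$. Then $z_{r,A}$ is an average of $B$ independent variables in $[0,1]$, and its mean is $z_r/Y$. So $\zeta_r=\min_Az_{r,A}$ satisfies

$$\zeta_r\le\frac1Y,\qquad \mathbb E\,\zeta_r\ge\frac{z_r}Y-\frac Y{\sqrt B}=\frac{z_r}Y-\frac1{\Lambda Y}.$$

If $Z'$ contained every type in two layers of the group, it would contain a test. So $Z\setminus Z'$ occupies at least a fraction $(\sum_r\zeta_r-1/Y)/\Lambda$ of the group. Averaging over the groups proves (3).

Suppose each step presents all the within-group tests contained in $Z$. By (T1) and $Q$ applications of (3), the expected number of links of $Z$ that stay low throughout a round is at most $3m/\Lambda$.

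*Randomized algorithms.* Use uniform permutations and present all within-group tests. Let the gaps be independent, with lengths $G$ satisfying $\Pr[G\ge g]=q^g$ for $q=H/(H+1)$. By Yao's principle it suffices to consider a deterministic algorithm.

Condition on the history before a gap. Suppose a high link would stay high for exactly $g\le\infty$ idle slots. Its expected energy in the gap is $H^{-1}\sum_{i=1}^gq^i=1-q^g$, and it becomes low with probability $q^{g+1}$. These two quantities sum to at least $q$. A link that becomes low, or was already low, pays for a transition unless it stays low throughout the next round. So a gap and its round cost at least $m(q-3/\Lambda)$ in expectation, and an epoch costs at least $(\Lambda-4)m$.

An offline solution picks $\omega$ uniformly. It keeps $X_\omega$ high during rounds and during those gaps between rounds that have length at most $H$. Since $\mathbb E\min\{G/H,1\}=1-q^H\le1-1/e$, its expected cost per epoch is at most $\tau m(2+\Lambda(1-1/e))$. The ratio tends to $\frac e{e-1}\chi$ as $\Lambda$ grows.

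*Deterministic algorithms.* Put $\xi=\Lambda^{-1/2}$. The adversary continues each gap until the set $Z$ of low links has at least $\xi m$ members. If this never happens, the algorithm's cost is unbounded while $OPT$ is bounded. In the round, the adversary presents only the tests contained in $Z$. At each step it picks permutations that attain the bound (3) for the links of $Z$ not yet raised. So at least $|Z|-3m/\Lambda\ge(1-3\xi)|Z|$ links are raised.

Let $S$ be the sum of $|Z|$ over an epoch, so that $m\le\xi S$. Let $I$ be the number of idle slots in the epoch and $W=mI/H$. The algorithm pays at least

$$(1-3\xi)S+(1-\xi)m(I-\Lambda)/H\ge(1-4\xi)(S+W).$$

Raising $X_\omega\cap Z$ for each round costs at most $\tau(1+1/\Lambda)S$ on average over $\omega$. Keeping $X_\omega$ high for the whole epoch costs at most $\tau(W+2m)$ on average. The better choice costs at most $\frac\tau2(1+3\xi)(S+W)$, so the ratio tends to $2\chi$.

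In both cases, repeating epochs on the same network makes any additive constant negligible. ∎

The bounds also apply to Definition 3, because the prices $\rho_i$ may be arbitrarily small.

## IV. Proposed Flow Allocation Algorithms

We assume from now on that $w_{l,1}=0$. Subtracting this base power from both the algorithm and the optimum only strengthens the claims. The constant $\alpha$ enters through one inequality. If $\epsilon>0$ and $\beta C\le M$, then $C\le(M-C)/\epsilon$, and so

$$kM-C=k(M-C)+(k-1)C\le\alpha(M-C). \tag{4}$$

### A. Proposed Algorithm for the MF-RAP

If a state vector is infeasible despite the speedup, every feasible vector must exceed it on a constant fraction of the links, for suitable weights.

**Lemma 1:** Let $r$ be a state vector that is not $\beta$-feasible. If $\epsilon>0$, one can compute in polynomial time a nonzero vector $a\ge0$ such that every 1-feasible vector $j^*$ satisfies

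$$a(\{l:j^*_l>r_l\})\ge a(L)/\alpha.$$

For $\epsilon\ge0$ and at most $K$ sessions, the same holds with $\alpha_K$ in place of $\alpha$.

*Proof:* Write $c_l=c_{l,r_l}$. Linear programming duality gives lengths $z\ge0$ with

$$M:=\sum_id_im_i>\beta\sum_lz_lc_l,\qquad\text{where } m_i=\min_{p\in P_i}z(p).$$

Let $z^i_l$ be the maximum of $z_lm_i/z(p)$ over the paths $p\in P_i$ containing $l$. Set it to zero if there is no such path or $m_i=0$. Then

$$0\le z^i\le z,\qquad z^i(p)\ge m_i\ \text{ for all }p\in P_i,\qquad z^i(L)\le km_i. \tag{5}$$

Put $b_l=\sum_id_iz^i_l$, $h_l=\min\{b_l,z_lc_l\}$, $a=b-h$ and $C=h(L)$. Then $\beta C<M$ and $a(L)\le kM-C$.

Take an allocation that is 1-feasible for $j^*$, and let $x^*_{i,l}\le1$ be the fraction of session $i$ crossing $l$. By (5),

$$M\le\sum_l\sum_id_iz^i_lx^*_{i,l}.$$

The inner sum is always at most $b_l=h_l+a_l$. If $j^*_l\le r_l$, it is also at most $z_lc_l$, and hence at most $h_l$. Therefore $a(\{l:j^*_l>r_l\})\ge M-C>0$, and (4) proves the first claim.

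For the second claim, discard capacity constraints one at a time until the system $f_l\le\beta c_l$ is minimally infeasible. The allocations form a polytope of dimension at most $(k-1)K$. By Helly's theorem, at most $\alpha_K$ links remain. The vector $j^*$ exceeds $r$ on one of them, so their indicator vector serves as $a$. ∎

The algorithm turns these weights into credits that pay for higher states. We state it for a sequence of slots, since the MF-RAP is the case $T=1$ with no transition costs.

Each link keeps a table $B_l$, initially $B_l(1)=0$ and $B_l(j)=\infty$ for $j>1$. Its *paid state* is always

$$r_l=\max\{j:B_l(j)=0\}.$$

To *credit* $l$ with $y\ge0$ is to subtract $y$ from $B_l(j)$ for every $j>r_l$. A credit is *allowed* if no entry becomes negative.

**Algorithm 1** RAP-Credit (one slot)

Step 1 For all $l$ and $j$, simultaneously set $B_l(j):=w_{l,j}+\min_{j'}\{B_l(j')+(u_{l,j}-u_{l,j'})^+\}$.

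Step 2 **While** $r$ is not $\beta$-feasible, compute $a$ by Lemma 1 and credit each link $l$ with $\delta a_l$, where $\delta$ is the largest value for which all these credits are allowed.

Step 3 **Return** $r$ and an allocation witnessing its $\beta$-feasibility.

A *schedule* for a link is a sequence $\sigma$ of states, one per slot. Its cost is $E(\sigma)+U(\sigma)$, its energy plus its transition cost. It *collects* a credit given in slot $t$ if $\sigma_t$ exceeds the paid state just before that credit.

Write $\vee$ and $\wedge$ for the pointwise maximum and minimum of schedules. Convexity of $(\cdot)^+$ gives

$$U(\sigma\vee\sigma')+U(\sigma\wedge\sigma')\le U(\sigma)+U(\sigma'). \tag{6}$$

Energy and collected credits satisfy the same relation with equality.

**Lemma 2:** Suppose a link performs Step 1 in every slot and receives any finite sequence of allowed credits. Let $r^t$ be its last paid state in slot $t$.

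(i) Every schedule costs at least the credits it collects.

(ii) Some schedule with $\sigma_t\ge r^t$ for all $t$ costs at most the sum of all the link's credits.

*Proof:* Define the *net cost* of a schedule as its cost minus the credits it collects. By induction, $B_l(j)$ is the least net cost of a schedule for the slots so far that ends in $j$. Step 1 and allowed credits both preserve $B_l\ge0$ and $B_l(1)=0$. This proves (i).

For each $t$, some schedule on slots $1,\dots,t$ ends in $r^t$ and has net cost zero. Continuing it in state 1 keeps the net cost zero. By (6) and (i), the maximum of two schedules of net cost zero also has net cost zero. The maximum of these $T$ schedules proves (ii). ∎

**Theorem 4:** For every $\epsilon>0$, RAP-Credit is a polynomial-time $\alpha$-approximation algorithm for the MF-RAP with speedup $1+\epsilon$. With $K$ sessions and no speedup, it is an $\alpha_K$-approximation. In particular, it is a $k$-approximation for the SF-RAP with arbitrarily overlapping paths.

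*Proof:* We argue for any number of slots. In each iteration, Lemma 1 shows that the link schedules of an optimal solution collect at least a $1/\alpha$ fraction of the credits issued. By Lemma 2(i),

$$\text{total credit}\le\alpha\cdot OPT. \tag{7}$$

For $T=1$, Lemma 2(ii) bounds the power of the returned vector by the total credit. The same argument applies to $\alpha_K$.

Applying Lemma 1 with $j^*$ equal to the top states shows that $a_l>0$ for some link with $r_l<J_l$. So $\delta$ is finite, and each iteration raises a paid state. A slot therefore has at most $\sum_lJ_l$ iterations. The vector $a$ depends only on $r$ and the current input, and can be scaled to integers of polynomial length. Each iteration multiplies the common denominator of the tables by one such integer. Hence the running time is polynomial. ∎

### B. Proposed Algorithm for the DF-RAP

Following the paid states exactly could cause too many transitions. Each link therefore decides separately when to step down, using a parameter $\theta\in(0,1]$. We omit the link index, and start with $F_0(1)=0$ and $F_0(j)=\infty$ for $j>1$.

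**Algorithm 2** RAP-Hold($\theta$) (one link, slot $t$)

Step 1 Obtain the paid state $r^t$.

Step 2 For $j\ge r^t$, set $F_t(j):=w_j+\min_{j'}\{F_{t-1}(j')+\theta(u_{j'}-u_j)^+\}$. For $j<r^t$, set $F_t(j):=\infty$.

Step 3 Operate in the smallest state $s_t$ minimizing $F_t$.

Step 2 charges for *downward* moves. Call a schedule *valid* if $\sigma_t\ge r^t$ in each of its slots. Let $V(\theta)$ be the minimum of $E+\theta U$ over valid schedules for all $T$ slots.

**Lemma 3:** RAP-Hold(1) costs at most $2V(1)$. If $\theta$ is drawn once with density $e^\theta/(e-1)$, independently of the paid states, the expected cost is at most $\frac e{e-1}V(1)$.

*Proof:* For a schedule ending in state $j$, the total downward movement is $D=U-u_j$. So $G_t=\min_jF_t(j)$ is the minimum of $E+\theta D$ over valid schedules on slots $1,\dots,t$. Deleting the last slot of a minimizer ending in $s_t$ gives

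$$G_t\ge G_{t-1}+w_{s_t}. \tag{8}$$

Summing over $t$ yields $E(s)\le G_T\le V(\theta)$.

Next, let $j=\max\{s_{t-1},r^t\}$, with $s_0=1$. Appending $j$ to a minimizer ending in $s_{t-1}$ shows that $F_t(j)\le G_{t-1}+w_j$. If $j<s_t$, then (8) makes $j$ a smaller minimizer of $F_t$, which is impossible. Thus $s_t>s_{t-1}$ implies $s_t=r^t$.

For the analysis, add a slot with $r^{T+1}=1$, which does not change $V$. By (6), there is a pointwise smallest valid schedule $\sigma^\theta$ attaining $V(\theta)$. We claim that $\sigma^\theta_t\le s_t$ for all $t\le T$.

Let $\hat s$ attain $G_t$, end in $s_t$, and then continue in the top state. Among valid schedules that are in the top state after slot $t$, it minimizes $E+\theta U$. The schedule $\sigma^\theta\vee\hat s$ is of this kind. By (6), $\sigma^\theta\wedge\hat s$ also attains $V(\theta)$. So $\sigma^\theta\le\hat s$, proving the claim.

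Whenever $s$ moves up, we therefore have $\sigma^\theta_{t-1}\le s_{t-1}<s_t=r^t\le\sigma^\theta_t$. Hence $U(s)\le U(\sigma^\theta)$, and the algorithm costs at most $V(\theta)+U(\sigma^\theta)$. For $\theta=1$ this is at most $2V(1)$.

The function $V$ is a minimum of finitely many linear functions, and $V'(\theta)=U(\sigma^\theta)$ wherever it is differentiable. So the expected cost is at most

$$\int_0^1\big(V(\theta)+V'(\theta)\big)\frac{e^\theta}{e-1}\,d\theta=\frac{eV(1)-V(0)}{e-1}\le\frac e{e-1}V(1).\qquad∎$$

**Theorem 5:** For every $\epsilon>0$, RAP-Credit followed by RAP-Hold is $2\alpha$-competitive for the DF-RAP with speedup $1+\epsilon$, and its randomized version is $\frac e{e-1}\alpha$-competitive. With at most $K$ sessions per slot and no speedup, the ratios are $2\alpha_K$ and $\frac e{e-1}\alpha_K$. The algorithms run in polynomial time, and for $k\ge2$ all four ratios are optimal.

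*Proof:* Every link operates at or above its paid state, so the allocation from RAP-Credit remains feasible. The paid states do not depend on $\theta$. By Lemma 2(ii) and (7), the values $V(1)$ of all links sum to at most $\alpha\cdot OPT$, or $\alpha_K\cdot OPT$ in the second case. Lemma 3 gives the upper bounds, and Theorem 3 matches them. ∎

*Remark (equal-cost multipath).* Suppose a session may use every source-destination path in a given acyclic subgraph. There may be exponentially many. The upper bounds in terms of $\alpha$ in Theorems 4 and 5 still hold if $k$ bounds the number of links in every inclusion-minimal source-destination cut of that subgraph. For $y\in[0,m_i)$, choose a minimal cut among the links leaving the $z$-ball of radius $y$ around the source. Integrating its indicator vector over $y$ gives a vector $z^i$ satisfying (5), which is all that the proof of Lemma 1 uses. The linear programs can be written with link flows.

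### C. Proposed Algorithm for the DF-RAP with Rerouting

RAP-Credit may change the whole allocation in every slot. We now replace its linear programs by local signals. An overloaded link asks its sessions to move away, and earns credit to the extent that they stay. Fix $\epsilon>0$ and $\beta'>\beta$, and define

$$\phi_i(s)=\rho_i\,\frac{\ln(1+ks)}{\ln(1+k)},$$

which maps $[0,1]$ onto $[0,\rho_i]$.

A *signal* of strength $\delta\ge0$ from link $l$ reaches every session with a candidate path through $l$. Such a session sets $g_p=\delta$ for its paths through $l$ and $g_p=0$ for the others. It replaces its split $x$ by the split $x'$ defined by

$$\phi_i(x'_p)=\big(\phi_i(x_p)+\lambda_i-g_p\big)^+,\qquad\sum_px'_p=1. \tag{9}$$

As a function of $\lambda_i$, the sum $\sum_px'_p$ is continuous, and strictly increasing where positive. It is at most 1 at $\lambda_i=0$ and at least 1 at $\lambda_i=\delta$. So $\lambda_i\in[0,\delta]$ is unique and continuous in $\delta$. Put

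$$\hat g_{i,p}=\lambda_i-\big(\phi_i(x'_p)-\phi_i(x_p)\big)=\min\{g_p,\ \lambda_i+\phi_i(x_p)\}. \tag{10}$$

Then $0\le\hat g_{i,p}\le g_p$, and $\hat g_{i,p}=g_p$ whenever $x'_p>0$. With $c=c_{l,r_l}$, the *earning* of the signal is

$$y=\sum_id_i\sum_p\hat g_{i,p}-\delta c. \tag{11}$$

If $f'_l$ is the load after the signal, then

$$\delta f'_l=\sum_id_i\langle x'_i,\hat g_i\rangle\le y+\delta c. \tag{12}$$

**Algorithm 3** RAP-Local (one slot)

Step 1 Each new session splits its demand equally among its paths. Each link performs Step 1 of Algorithm 1.

Step 2 **While** some link $l$ has $f_l>\beta'c_{l,r_l}$, one such link sends a signal. Its strength is the least $\delta$ at which either $f'_l=\beta c_{l,r_l}$ or $y$ equals the largest allowed credit. The link is then credited with $y$.

Step 3 Each link applies RAP-Hold to its paid state.

**Theorem 6:** Suppose all capacities are positive. RAP-Local sends finitely many signals in each slot and has speedup $\beta'$. For the DF-RAP with rerouting, its competitive ratio is at most

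$$2\alpha+2\Big(1+\frac1\epsilon\Big)\ln(k+1).$$

With the randomized version of RAP-Hold, the first term becomes $\frac e{e-1}\alpha$.

*Proof:* We first check that each signal is well defined. As long as $f'_l\ge\beta c$, (12) gives $y\ge\delta\epsilon c\ge0$. So a link below its top state reaches one of the two stopping conditions. For a link in its top state, every credit is allowed. In that case a sufficiently strong signal removes all sessions that can avoid $l$, because those sessions have $\lambda_i\le\rho_i$. The remaining load is at most $c$ by feasibility, so the first condition is reached.

Consider any finite initial part of the execution. Let $A$ be the total credit, and let $C$ be the sum of $\delta c$ over all signals. Define

$$M=\sum_id_iM_i,\qquad M_i=\phi_i(1/|P_i|)+\sum_{\text{signals reaching }i}\lambda_i.$$

We prove the analogues of the three inequalities in Lemma 1.

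*(a) $A\le kM-C$.* Sum (10) over the paths of session $i$ and the signals reaching it. The values $\phi_i(x_p)$ telescope. They start at $\phi_i(1/|P_i|)$ and end nonnegative, so the sum is at most $|P_i|M_i$. Now apply (11).

*(b) $\beta C\le M$.* Let $\psi_i(s)=\int_0^sv\,\phi_i'(v)\,dv$. This function is convex, and $s'(\phi_i(s')-\phi_i(s))\ge\psi_i(s')-\psi_i(s)$ for all $s,s'\ge0$. By (10),

$$\langle x'_i,\hat g_i\rangle\le\lambda_i-\sum_p\big(\psi_i(x'_p)-\psi_i(x_p)\big).$$

The initial equal split minimizes $\sum_p\psi_i(x_p)$. So the left side, summed over signals, is at most $M_i$. Every signal ends with $f'_l\ge\beta c$, and the equality in (12) gives (b).

*(c) $M-C\le OPT$.* Let $(j^*,x^*)$ be an optimal solution for the slots so far. Let $E^*$ be its energy plus transition cost, and $R^*_i$ its rerouting cost for session $i$.

For a signal from $l$, the quantity $\sum_id_i\langle x^*_i,\hat g_i\rangle$ is at most $\delta c+y$ by (11). If $j^*_l\le r_l$ at that moment, it is at most $\delta c$, because $\hat g_i\le g$ and the optimal load on $l$ is at most $c$. Otherwise the optimal schedule collects $y$. By Lemma 2(i),

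$$\sum_{\text{signals}}\sum_id_i\langle x^*_i,\hat g_i\rangle\le C+E^*. \tag{13}$$

Fix session $i$ and let $\Phi=(\phi_i(x_p))_p$, whose entries lie in $[0,\rho_i]$. By (10), $\langle x^*_i,\hat g_i\rangle=\lambda_i-\langle x^*_i,\Delta\Phi\rangle$. Summation by parts over the session's slots gives

$$\sum_{\text{signals}}\langle x^*_i,\Delta\Phi\rangle\le\rho_i-\phi_i(1/|P_i|)+\rho_i\sum_{t,p}\big(x^{*,t}_{i,p}-x^{*,t+1}_{i,p}\big)^+=\frac{R^*_i}{d_i}-\phi_i(1/|P_i|).$$

Here $t$ and $t+1$ range over consecutive slots of the session. The equality holds because arrival costs $\rho_id_i$, and afterwards the decreases of a split equal its increases. Substituting into (13) yields $M\le C+E^*+\sum_iR^*_i$, which is (c).

By (a), (b), (c) and (4),

$$A\le\alpha\cdot OPT,\qquad M\le(1+1/\epsilon)\,OPT. \tag{14}$$

It remains to bound the rerouting cost. If a signal increases $x_p$, then

$$x'_p-x_p\le\Big(x'_p+\frac1k\Big)\ln\frac{1+kx'_p}{1+kx_p}\le\Big(x'_p+\frac1k\Big)\frac{\lambda_i\ln(k+1)}{\rho_i}.$$

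Since $\sum_p(x'_p+1/k)\le2$, the signal costs session $i$ at most $2\ln(k+1)\,d_i\lambda_i$. Its arrival costs $\rho_id_i\le2\ln(k+1)\,d_i\,\phi_i(1/|P_i|)$, because $2\ln2>1$. So the total rerouting cost is at most $2\ln(k+1)M$, even if each signal is charged separately.

A signal that does not raise a paid state moves at least $(\beta'-\beta)\min_lc_{l,1}$ units of traffic. By (14), the rerouting cost is bounded up to any given slot, so only finitely many signals occur there.

Finally, Lemmas 2(ii) and 3 bound the energy and transition costs by $2A$, or by $\frac e{e-1}A$ in expectation. Adding the rerouting cost and applying (14) completes the proof. ∎

Since $\alpha-1=(k-1)(1+1/\epsilon)$, the rerouting term is at most $\frac{2\ln(k+1)}{k-1}\alpha$. For a given speedup $\beta'$, we may take $\beta$ arbitrarily close to it. Theorem 3 then shows that both ratios are optimal up to a factor $1+O((\log k)/k)$.

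## V. Conclusions

With speedup $1+\epsilon$ and traffic split over at most $k$ candidate paths, the worst-case performance of flow allocation with rate adaptation is determined by $\alpha=k+(k-1)/\epsilon$. It is the approximation threshold for fixed traffic, assuming the UGC. For dynamic traffic with additive transition costs, the optimal competitive ratios are $2\alpha$ and $\frac e{e-1}\alpha$. A local signalling rule comes close to these ratios for large $k$ while also paying for rerouting.

Three questions remain open: the exact ratio with rerouting for small $k$, a polynomial bound on the number of signals, and the exact threshold when all links share one power table.
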